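# Collapse times for cross-validated kernel estimates of intensity functions refitted to their own output

Claude

*Autonomous unpublished manuscript*

A Poisson process on the circle has a nonconstant, twice continuously differentiable intensity with total mass $c$. The intensity is estimated with the normal kernel, the data are replaced by a simulation from the estimate, and the procedure is repeated, always using $\gamma$ times the least-squares cross-validation bandwidth. For $\gamma>1/\sqrt2$, it is proven that as $c\to\infty$ the estimates follow a nonlinear heat equation, and first become exactly flat after $(t^*+o(1))c^{2/5}$ generations, with $t^*$ explicit. For $\gamma<1/\sqrt2$, they break up into spikes after an explicit multiple of $\log c$ generations, provided that the search extends down to bandwidths $c^{-\beta}$ with $\beta>1$.

bandwidth selection * branching random walk * cross-validation * intensity function * model collapse * Poisson processes

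## 1. Introduction

Suppose that a Poisson process with intensity $\lambda$ on the circle of length $2\pi$ produces the points $x_1,\dots,x_N$. The kernel estimator of $\lambda$ (Diggle, 1985) and its least-squares cross-validation score are

$$\hat\lambda_h(x)=\sum_{i=1}^N K_h(x-x_i),\qquad \mathrm{CV}(h)=\int\hat\lambda_h^2-2\sum_{i\ne j}K_h(x_i-x_j).\tag{1.1}$$

Since $\hat\lambda_h$ is itself an intensity, a new Poisson process can be simulated from it, as in the bootstrap of Cowling, Hall and Phillips (1996). The new points can be smoothed in their turn, and so on. We ask how long the shape of $\lambda$ survives when every generation chooses its own bandwidth by cross-validation.

Two effects compete. Each smoothing flattens the intensity, and this raises later bandwidths. Each simulation adds noise which the next generation regards as signal, and this lowers them. It is not evident whether the estimates end up too smooth or too rough.

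The first step is well understood. The selector is due to Rudemo (1982) and Bowman (1984), and its asymptotic optimality for densities was established by Hall (1983) and Stone (1984). Brooks and Marron (1991) proved almost sure optimality for intensities by martingale methods, using a circular design and a compactly supported kernel. In these results the target has a fixed shape. Work on bootstrap selectors, such as Hall, Marron and Park (1992), recognized that an optimally smoothed estimate has too much curvature to stand in for the target.

The deterioration of repeatedly refitted models is called model collapse (Shumailov et al., 2024). Suresh, Thangaraj and Khandavally (2024) obtained collapse rates for maximum likelihood in discrete and normal families, where the time scale is linear in the number of observations. For kernel density estimators, Fu et al. (2024) gave upper bounds on the total variation error with prescribed bandwidths, and Kazdan et al. (2024) found that the test loss diverges when old data are discarded. Khelifa, Turner and Venkataramanan (2026) described how a prescribed Gaussian smoothing accumulates in diffusion models. To our knowledge, this literature contains neither a scaling limit nor a sharp collapse time for a smoother that is retuned from the data in each generation.

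We obtain both for the normal kernel on the circle, when each generation completely replaces the last. Throughout the initial stretch of the run, up to any fixed fraction of the collapse time, cross-validation is asymptotically optimal in mean integrated square error for the intensity of the current generation. Nevertheless, it selects an infinite bandwidth at a predictable generation of order $c^{2/5}$, where $c=\int\lambda$. Multiplying the bandwidths by a constant $\gamma$ does not change this order while $\gamma>1/\sqrt2$. Below that value the opposite kind of collapse occurs, and much sooner. The main difficulty is that the weight carried by the noise of one generation depends on all later bandwidths. It is overcome by fixing the total amount of smoothing in advance, which restores a martingale structure.

Section 2 describes the model, Section 3 states the results, and Section 4 contains the proofs.

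## 2. The refitted multiplicative intensity model

As in Brooks and Marron (1991), the initial intensity is $\lambda_0=c\alpha$, where $\alpha$ is a probability density on the circle, and $c\to\infty$ along a sequence $\{c_s\}$. Fix $\gamma>0$. Ordinary cross-validation is the case $\gamma=1$.

Given the earlier generations, generation $n$ is a Poisson process $X_n$ with intensity $\lambda_n$. We regard $X_n$ as a counting measure, with total mass $N_n$. Let $\hat h_n$ be the largest minimizer of its score $\mathrm{CV}_n$ over a set $H$, and put

$$\lambda_{n+1}=K_{\gamma\hat h_n}*X_n.\tag{2.1}$$

Because the estimator is not normalized, each point has a Poisson number of children with mean one, displaced according to $K_{\gamma\hat h_n}$. Thus $\{X_n\}$ is a critical branching random walk whose step size is chosen by the whole population. The clustering of such systems with a fixed step distribution is classical (Kallenberg, 1977).

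The error criterion for generation $n$, and the first generation with a flat fit, are

$$\mathrm{MISE}_n(h)=E\Big[\int(K_h*X_n-\lambda_n)^2\,\Big|\,\lambda_n\Big],\qquad n^*=\min\{n:\hat h_n=\infty\}.\tag{2.2}$$

Here $K_\infty=1/(2\pi)$, so generation $n^*+1$ is simulated from a constant intensity. There is one such process for each $s$. Their joint distribution is arbitrary, and the index $s$ is usually omitted.

## 3. Collapse times of the cross-validated estimator

We make the following assumptions.

(a) $K_h$ is the normal density with mean zero and standard deviation $h$, wrapped around the circle.

(b) $\alpha$ is nonconstant and has two continuous derivatives on the circle.

(c) $H=[c^{-\beta},\infty]$ for some constant $\beta>1$.

(d) $\liminf_{s\to\infty}c_s/s>0$.

The proofs use the semigroup property of the kernel in (a), and other kernels are not covered. The score is continuous on the compact set $H$, so $\hat h_n$ exists.

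Define

$$g(y)=(y+\tfrac12)^{-3/2}-(y+1)^{-3/2},\qquad G(y)=\sum_{i=1}^\infty g(iy),\qquad \rho=1-G(\gamma^2).\tag{3.1}$$

Both functions are continuous and strictly decreasing. The series for $G(\frac12)$ telescopes to $1$. Hence $\rho>0$ exactly when $\gamma>1/\sqrt2$.

In that case, write $p_\sigma=K_{\sqrt\sigma}$ and set

$$R(\sigma)=\int(p_\sigma*\alpha'')^2,\qquad \tau(\sigma)=\frac1{\gamma^2}\Big(\frac{2\sqrt\pi}{\rho}\Big)^{2/5}\int_0^\sigma R(u)^{2/5}\,du,\qquad t^*=\tau(\infty).\tag{3.2}$$

The function $R$ is continuous, positive and decreasing, and $R(\sigma)\le e^{-\sigma}R(0)$. So $t^*$ is finite. For $t<t^*$, let $\alpha_t=p_{\tau^{-1}(t)}*\alpha$. These densities solve

$$\frac{\partial\alpha_t}{\partial t}=\frac{\gamma^2}{2}\Big(\frac{\rho}{2\sqrt\pi\int(\alpha_t'')^2}\Big)^{2/5}\alpha_t'',\qquad\alpha_0=\alpha,\tag{3.3}$$

and they tend to the uniform density as $t\uparrow t^*$.

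**Theorem 1.** *Assume* (a)–(d), *and let $\gamma>1/\sqrt2$. Then the following hold almost surely as $s\to\infty$.*

(i) *For every $t<t^*$,*

$$\max_{n\le tc^{2/5}}\ \sup_x\big|c^{-1}\lambda_n(x)-\alpha_{nc^{-2/5}}(x)\big|\to0.$$

*If $n\to\infty$ and $nc^{-2/5}\to t\in[0,t^*)$, then*

$$c^{1/5}\hat h_n\to\Big(\frac{\rho}{2\sqrt\pi\int(\alpha_t'')^2}\Big)^{1/5}.\tag{3.4}$$

(ii) *For every $t<t^*$,*

$$\max_{n\le tc^{2/5}}\frac{\mathrm{MISE}_n(\hat h_n)}{\min_{h\in H}\mathrm{MISE}_n(h)}\to1.$$

(iii) $c^{-2/5}n^*\to t^*$.

Part (ii) is the analogue of statement (3.6) of Brooks and Marron (1991), simultaneously for all these generations.

For ordinary cross-validation, $\rho=2^{3/2}-(2^{3/2}-2)\zeta(\frac32)\approx0.664$. Thus inherited noise reduces the bandwidth to $\rho^{1/5}\approx0.921$ times the classical optimum for $c\alpha_t$. If also $\alpha(x)=(1+A\cos x)/(2\pi)$ with $0<A\le1$, then $t^*\approx1.775A^{4/5}$, and the amplitude at time $t$ is $A(1-t/t^*)^{5/4}$.

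Now let $\gamma<1/\sqrt2$. The function

$$W(y)=\sum_{i=1}^\infty g\big(\gamma^2(y^{-1}+\dots+y^{-i})\big),\qquad0<y\le1,$$

is continuous and strictly increasing, from $0$ to $G(\gamma^2)>1$. Let $q\in(0,1)$ solve $W(q)=1$, and put $t^\dagger=8/(5\log(1/q))$.

**Theorem 2.** *Assume* (a)–(d), *and let $0<\gamma<1/\sqrt2$. Almost surely, if $n/\log c\to t\in[0,\infty)$ as $s\to\infty$, then*

$$\frac{\log\hat h_n}{\log c}\to-\min\Big\{\beta,\ \frac15+\frac t2\log\frac1q\Big\}.\tag{3.5}$$

*If $t<t^\dagger$, then $\int(c^{-1}\lambda_n-\alpha)^2\to0$. If $t>t^\dagger$, then $\int(c^{-1}\lambda_n-\alpha)^2\to\infty$ and $\int|c^{-1}\lambda_n-\alpha|\to2$.*

The boundary case $\gamma=1/\sqrt2$ is left open. The threshold has an informal explanation, which is not used in the proofs. After many smoothings with bandwidth $\gamma h$, the inherited noise has variance $c/(e^{\gamma^2h^2k^2}-1)$ at frequency $k\neq0$. The best linear filter for recovering it from new noise of variance $c$ is $e^{-\gamma^2h^2k^2}$. This is a normal kernel with bandwidth $\sqrt2\gamma h$, which exceeds $h$ exactly when $\gamma>1/\sqrt2$.

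Neither time scale is forced by the resampling. If a fixed bandwidth $h$ is used in every generation, orthogonality of the successive noises gives

$$E\int(c^{-1}\lambda_n-\alpha)^2=\int(K_{h\sqrt n}*\alpha-\alpha)^2+c^{-1}\sum_{j=1}^n\int K_{h\sqrt j}^2 .$$

For $h=c^{-1/2}$ the last term is $O(n/c+\sqrt{n/c})$, and the error tends to zero for all $n=o(c)$.

## 4. Proofs of Theorems 1 and 2

We work with variances instead of bandwidths, and regard $\mathrm{CV}_n$ and $\mathrm{MISE}_n$ as functions of $v=h^2$. Put

$$a=\gamma^2,\qquad v_n=\hat h_n^2,\qquad v_-=c^{-2\beta},\qquad\sigma_n=a\sum_{j<n}v_j,\qquad m_n=\int\lambda_n .$$

The letter $C$ denotes constants that do not depend on $c$ or $n$. To allow restarts, we consider any continuous initial intensity with $|m_0-c|\le c^{7/8}$. Such a $\lambda_0$ is called *admissible*.

Let $\tilde\mu(k)=\int e^{-ikx}\mu(dx)$, and define

$$Q_u(\mu,\mu')=\sum_{k\in\mathbb Z}k^4e^{-uk^2}\tilde\mu(k)\overline{\tilde\mu'(k)},\qquad Q_u(\mu)=Q_u(\mu,\mu),\qquad F_n(u)=Q_u(X_n).$$

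Then $Q_u(p_v*\mu)=Q_{u+v}(\mu)\le e^{-v}Q_u(\mu)$. Also put

$$\theta(u)=\sum_k k^2e^{-uk^2},\quad\psi(u)=\sum_k k^4e^{-uk^2},\quad\theta_0(u)=\tfrac12\sqrt\pi\,u^{-3/2},\quad\psi_0(u)=\tfrac34\sqrt\pi\,u^{-5/2}.$$

By Poisson summation, $\theta-\theta_0$ and $\psi-\psi_0$ are bounded on $(0,\infty)$, and $\theta\le C\theta_0$.

Parseval's identity gives

$$2\pi\,\mathrm{CV}_n(v)=\sum_k\big[(e^{-vk^2}-2e^{-vk^2/2})|\tilde X_n(k)|^2+2N_ne^{-vk^2/2}\big],$$

$$2\pi\,\mathrm{MISE}_n(v)=\sum_k\big[(1-e^{-vk^2/2})^2|\tilde\lambda_n(k)|^2+m_ne^{-vk^2}\big].\tag{4.1}$$

Therefore

$$2\pi\,\mathrm{CV}_n'(v)=N_n\theta(v/2)\,[\Phi_n(v)-1],\qquad\Phi_n(v)=\frac{\int_{v/2}^vF_n(u)\,du}{N_n\theta(v/2)}.\tag{4.2}$$

If $v_n$ is finite, then $\Phi_n(v_n)\ge1$, with equality when $v_n>v_-$. Since $F_n$ is decreasing, $\int_{v/2}^vF_n\ge(\min(a,1)-\frac12)\,vF_n(av)$ when $a>\frac12$. So there is a constant $C_1$, depending only on $a$, such that

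$$Q_0(\lambda_{n+1})=F_n(av_n)\le C_1c\,v_n^{-5/2}\quad\text{if }a>\tfrac12,\ \ v_-<v_n<\infty,\ \ N_n\le2c.\tag{4.3}$$

We use the exponential inequality of Freedman (1975) in its continuous-time form (van de Geer, 1995, Lemma 2.1). If $M$ is a locally square integrable martingale with $M_0=0$ and jumps bounded by $J$, then

$$P\big[\,|M_r|\ge y\text{ and }\langle M\rangle_r\le V\text{ for some }r\,\big]\le2\exp\Big(-\frac{y^2}{2(V+Jy)}\Big).\tag{4.4}$$

To apply it, give the points of generation $j$ independent uniform birth times in $(j,j+1]$. On that interval the resulting point process has compensator $\lambda_j(x)\,dx\,dr$. Let $\xi(dr,dx)$ be the compensated process. Note that $\lambda_j$ and $\sigma_j$ are known at time $j$.

Both $N_n-m_0$ and

$$e^{\sigma_nk^2/2}\tilde\lambda_n(k)-\tilde\lambda_0(k)=\sum_{j<n}e^{\sigma_jk^2/2}\big(\tilde X_j(k)-\tilde\lambda_j(k)\big)$$

are integrals with respect to $\xi$. Stop them when $m_j>2c$, and stop the second also when $\sigma_j$ exceeds a fixed $\Sigma$. Their jumps are then bounded, and their predictable variations over $c^{1/2}$ generations are at most $Cc^{3/2}$. By (4.4), for admissible $\lambda_0$ and fixed $k$ and $\Sigma$,

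$$\max_{n<c^{1/2}}|N_n-m_0|\le c^{7/8},\tag{4.5}$$

$$\max_{n<c^{1/2},\ \sigma_n\le\Sigma}\big|\tilde\lambda_n(k)-e^{-\sigma_nk^2/2}\tilde\lambda_0(k)\big|\le c^{7/8},\tag{4.6}$$

each except with probability $C\exp(-c^{1/4}/C)$. By (d) and the Borel–Cantelli lemma, both hold almost surely for large $s$.

The theorems are deduced from four lemmas, which are proven at the end of the section. The first approximates $F_n(u)$ by

$$A_n(u)=Q_{\sigma_n+u}(\lambda_0)+c\sum_{j=0}^n\psi_0(\sigma_n-\sigma_j+u).$$

Put $\kappa=1/(50\beta)$.

**Lemma 1.** *For each $\varepsilon\in(0,\frac1{40}]$ there is an $\ell_0$ with the following property. Let $\ell$ be an integer with $\ell_0\le\ell\le c^{1/2}$, and let $\lambda_0$ be admissible with $Q_0(\lambda_0)\le c\ell^3$. Then, with probability at least $1-\exp(-\ell^\kappa)$,* (4.5) *holds and*

$$|F_n(u)/A_n(u)-1|\le\varepsilon$$

*for all $n<\ell$ with $\sigma_n\le\ell$ and all $u\in[v_-/2,\ell^{-1/2}]$.*

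To see what this says about the bandwidths, define

$$B_n(v)=\frac{\int_{v/2}^vQ_{\sigma_n+u}(\lambda_0)\,du}{c\,\theta_0(v)},\qquad G_n(v)=\sum_{j<n}g\Big(\frac{\sigma_n-\sigma_j}{v}\Big),\qquad D_n=B_n+G_n .$$

Then $\int_{v/2}^vA_n=c\,\theta_0(v)[D_n(v)+2^{3/2}-1]$. Enlarge $\ell_0$ if necessary. On the event of Lemma 1, for the same $n$ and for $v_-\le v\le\ell^{-1/2}$,

$$\Phi_n(v)=(1+\varepsilon')\big[1+2^{-3/2}(D_n(v)-1)\big],\qquad|\varepsilon'|\le2\varepsilon.\tag{4.7}$$

In particular, if $v_n\le\ell^{-1/2}$, then

$$D_n(v_n)\ge1-6\varepsilon,\qquad\text{and}\qquad D_n(v_n)\le1+6\varepsilon\ \text{ unless }v_n=v_-.\tag{4.8}$$

For the second lemma, let

$$v_*(\sigma)=\big(2\sqrt\pi\,cR(\sigma)\big)^{-2/5},\qquad\Gamma_n(v)=\big(v/v_*(\sigma_n)\big)^{5/2}+G_n(v).$$

**Lemma 2.** *Let $\lambda_0=c\alpha$ and $\Sigma<\infty$. Almost surely, uniformly over $n<\lfloor c^{1/2}\rfloor$ with $\sigma_n\le\Sigma$, we have $v_n\le(1+o(1))v_*(\sigma_n)$ and $\Gamma_n(v_n)\ge1-o(1)$. Moreover, $\Gamma_n(v_n)=1+o(1)$ unless $v_n=v_-$.*

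**Lemma 3.** *Let $a>\frac12$. There are constants $L$ and $b_0>0$ with the following property. Let $c^{-9/20}\le b\le b_0$, and let $\lambda_0$ be admissible with $Q_0(\lambda_0)\le C_1c\,b^{-5/2}$. Then, with probability at least $1-\exp(-b^{-\kappa})$, there is an $n<\lfloor L/b\rfloor$ with $v_n\ge2b$.*

**Lemma 4.** *For every $C_2$ there is a $\delta_0>0$ such that $P[v_0=\infty]\ge\delta_0$ for all large $c$ and all admissible $\lambda_0$ with $Q_0(\lambda_0)\le C_2c$.*

We also use the following deterministic fact, valid for $a>\frac12$ and $b>0$:

$$(v_n/b)^{5/2}+G_n(v_n)\ge1-\tfrac12\rho\ \text{ for all }n\le n'\quad\Longrightarrow\quad v_n\ge(\tfrac12\rho)^{2/5}b\ \text{ for all }n\le n'.\tag{4.9}$$

Indeed, at the first $n$ violating the conclusion, all earlier $v_j$ exceed $v_n$. Then $G_n(v_n)\le G(a)=1-\rho$, while $(v_n/b)^{5/2}<\frac12\rho$.

**Proof of Theorem 1.** *Part* (i). Fix an integer $\Sigma$, and an outcome for which Lemma 2, (4.5) and (4.6) hold, the last for every $k$. We consider generations with $\sigma_n\le\Sigma$.

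Since $v_*$ is increasing, (4.9) applies with $b=v_*(0)$. Hence $c^{2/5}v_n$ is bounded away from zero and infinity. It follows that $\Gamma_n(v_n)=1+o(1)$. It also follows that the last generation $n_\Sigma$ with $\sigma_n\le\Sigma$ is of order $c^{2/5}$, so the restriction $n<\lfloor c^{1/2}\rfloor$ has no effect.

Let $y_n=v_n/v_*(\sigma_n)$. Let $\overline y$ and $\underline y$ be its largest and smallest limit points as $s\to\infty$ and $n\to\infty$ with $n\le n_\Sigma$. For each fixed $i$ we have $v_*(\sigma_{n-i})/v_*(\sigma_n)\to1$.

Along a sequence with $y_n\to\overline y$, therefore, $\limsup v_{n-i}/v_n\le1$ for every $i$. So $\limsup(\sigma_n-\sigma_{n-i})/v_n\le ia$, and Fatou's lemma gives

$$1\ge\overline y^{\,5/2}+G(a).$$

Along a sequence with $y_n\to\underline y$, we have instead $\liminf(\sigma_n-\sigma_{n-i})/v_n\ge ia$. The terms of $G_n(v_n)$ are dominated by the summable sequence $g(i/C)$, so

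$$1\le\underline y^{5/2}+G(a).$$

Thus $\overline y=\underline y=\rho^{2/5}$.

By (3.2), $\tau(\sigma_{n+1})-\tau(\sigma_n)=(1+o(1))\,y_n\rho^{-2/5}c^{-2/5}$. Summing gives

$$\max_{n\le n_\Sigma}|\tau(\sigma_n)-nc^{-2/5}|\to0,\qquad c^{-2/5}n_\Sigma\to\tau(\Sigma).\tag{4.10}$$

As $\Sigma$ is arbitrary, (3.4) follows.

By (4.6) and (4.10), each Fourier coefficient of $c^{-1}\lambda_n-\alpha_{nc^{-2/5}}$ tends to zero uniformly in $n\le n_\Sigma$. By (4.3), $Q_0(\lambda_n)\le Cc^2$. The Cauchy–Schwarz inequality then gives $\sum_{|k|>k_0}c^{-1}|\tilde\lambda_n(k)|\le Ck_0^{-3/2}$, and the same bound holds for $\alpha_t$. This proves (i).

*Part* (ii). Let $v_+=c^{-1/3}$ and $n\le n_\Sigma$. Apply Lemma 1 with $\ell=\lfloor c^{1/2}\rfloor$, together with the Borel–Cantelli lemma. For $n\ge1$ and $u\le v_+$, this gives

$$Q_u(\lambda_n)=F_{n-1}(u+av_{n-1})=(1+o(1))\,[A_n(u)-c\psi_0(u)].$$

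For $n=0$, the first and last expressions agree without error. Differentiating (4.1), we get

$$2\pi\,\mathrm{MISE}_n'(v)=\int_{v/2}^vQ_u(\lambda_n)\,du-m_n\theta(v).$$

This is at least $-Ccv^{-3/2}$ for all $v$. On $[v_-,v_+]$ it equals $m_n\theta(v)[(1+o(1))D_n(v)-1]$. These are the properties of the derivative used in the proof of Lemma 2, so that lemma also holds for any minimizer $v_n^o$ of $\mathrm{MISE}_n$.

Since $G_n$ is nondecreasing, $\Gamma_n(v)-\Gamma_n(v_n)$ has the sign of $v-v_n$, and its modulus is at least $|v^{5/2}-v_n^{5/2}|/v_*(\sigma_n)^{5/2}$. The bound $\Gamma_n(v_n^o)\ge1-o(1)$ therefore gives $v_n^o\ge(1-o(1))v_n>v_-$. Hence $\Gamma_n(v_n^o)=1+o(1)$, and $v_n^o/v_n\to1$ uniformly.

Finally, $1-e^{-yu}\le y(1-e^{-u})$ for $y\ge1$, and $u^{1/2}\sum_ke^{-uk^2}$ is increasing by Poisson summation. So (4.1) implies $\mathrm{MISE}_n(yv)\le\max(y^2,y^{-1/2})\,\mathrm{MISE}_n(v)$ for all $y>0$. This proves (ii).

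*Part* (iii). Since $n^*>n_\Sigma$, (4.10) gives $\liminf c^{-2/5}n^*\ge t^*$.

For the upper bound, let $\nu$ be the first $n$ such that $v_n=\infty$ or $|N_n-c|>c^{7/8}$. Say that generation $n$ *reaches level $b$* if $v_n\ge b$ or $n\ge\nu$. By (4.3), Lemma 3 and the strong Markov property, we have the following doubling rule.

> If a level $b\in[c^{-9/20},b_0]$ is reached at a stopping time, then level $2b$ is reached in one of the next $L/b$ generations, except with conditional probability $\exp(-b^{-\kappa})$.

Take $b=\frac12\rho^{2/5}v_*(\Sigma)$ and $b_1=c^{-1/5}$. By part (i), almost surely for large $s$, level $b$ is first reached no later than $n_\Sigma$. Repeated doubling from that first time reaches level $b_1$ within $2L/b$ further generations. Applying the rule at level $b_1$ another $\lceil c\rceil$ times shows that this level then recurs, with gaps at most $L/b_1$, throughout the next $c$ generations. These two statements fail with probability at most $Cc\exp(-c^{\kappa/5})$.

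From any stopping time at which level $b_1$ is reached, doubling reaches level $b_0$ within $2L/b_1$ generations with conditional probability at least

$$\prod_{i\ge0}\big[1-\exp(-(2^i/b_0)^\kappa)\big]>0.$$

If $\nu$ has not occurred by then, (4.3) allows us to apply Lemma 4 with $C_2=C_1b_0^{-5/2}$. So $\nu$ has occurred by $3L/b_1$ generations after the stopping time with conditional probability at least some constant $\delta_1>0$. Call this an attempt.

Make $\lfloor c^{1/10}\rfloor$ attempts, starting each at the first return to level $b_1$ after the previous one ends. All of them fail with probability at most $(1-\delta_1)^{\lfloor c^{1/10}\rfloor}$. On the recurrence event above, they occupy at most $5Lc^{3/10}$ generations. All the exceptional probabilities are summable in $s$. Hence, almost surely for large $s$,

$$\nu\le n_\Sigma+2L/b+5Lc^{3/10}<c^{1/2}.$$

By (4.5), $\nu=n^*$. Thus $\limsup c^{-2/5}n^*\le t^*+CR(\Sigma)^{2/5}$, with $C$ independent of $\Sigma$. Let $\Sigma\to\infty$. □

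**Proof of Theorem 2.** We use Lemma 2 with $\Sigma=1$, and consider $n<\lfloor c^{1/2}\rfloor$.

Let $q<y<1$. Choose $J$ so that the sum $W_J$ of the first $J$ terms of $W(y)$ exceeds $1$. We show by induction that, for large $s$,

$$v_n\le V_n:=\max\{2v_*(1)y^{n-J},\,v_-\}.$$

If this holds before generation $n$, then $\sigma_n\le Cc^{-2/5}$, and Lemma 2 applies to $n$. It gives the claim directly when $n\le J$. Suppose that $n>J$ and $v_n>V_n$. Then $v_n>v_-$, and $v_{n-i}\le V_{n-i}\le y^{-i}v_n$ for $1\le i\le J$. So $\Gamma_n(v_n)\ge W_J>1$, contrary to Lemma 2.

Next let $0<y<q$, and define $\eta$ by $\eta^{5/2}=\frac12(1-W(y))$. At the first $n$ with $v_n<\eta v_*(0)y^n$, we would have $v_{n-i}\ge y^{-i}v_n$ for all $i\le n$. Then $\Gamma_n(v_n)\le\eta^{5/2}+W(y)<1$, again contrary to Lemma 2. Letting $y\to q$ in the two bounds proves (3.5).

For the remaining statements we may take $n\ge1$. Put $w=av_{n-1}$.

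Suppose that $t<t^\dagger$. Then $w\ge c^{-2+\delta}$ for some $\delta>0$ and large $s$. Lemma 1 gives

$$F_{n-1}(u)\le C(c^2+cnu^{-5/2})$$

for $w\le u\le c^{-1/4}$. This extends to larger $u$, because $F_{n-1}$ decreases and $n=O(\log c)$. For $|k|\ge k_0$ we have $\int_0^{1/k_0^2}uk^4e^{-uk^2}du\ge\frac14$. Therefore

$$\sum_{|k|\ge k_0}|\tilde\lambda_n(k)|^2\le4\int_0^{1/k_0^2}uF_{n-1}(u+w)\,du\le Cc^2k_0^{-4}+Ccnw^{-1/2}.$$

The last term is $o(c^2)$. The frequencies $|k|<k_0$ are controlled by (4.6), since $\sigma_n\to0$. Letting $k_0\to\infty$ gives $\int(c^{-1}\lambda_n-\alpha)^2\to0$.

Suppose that $t>t^\dagger$. Since $\beta>1$, we have $w\le c^{-2-\delta}$ for some $\delta>0$ and large $s$. Let $U$ be the set of locations within $c^{-1-\delta/4}$ of a point of $X_{n-1}$. By (4.5), the length of $U$ tends to zero, while $\int_Uc^{-1}\lambda_n\to1$ and $\int c^{-1}\lambda_n\to1$. Hence $\int|c^{-1}\lambda_n-\alpha|\to2$. The Cauchy–Schwarz inequality on $U$ shows that the integrated square error diverges. □

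It remains to prove the lemmas.

**Proof of Lemma 1.** Let $w$ be a power of $2$ in $[v_-/4,\ell^{-1/2}]$. Then $w$ is small when $\ell_0$ is large, and

$$\ell\le w^{-2},\qquad c^{-1/10}\le Cw^{1/(20\beta)}.\tag{4.11}$$

Let $S\le\ell+1$ be a positive multiple of $w^5$. Let $z\le cw^{-7}$ be of the form $2^icw^{-5/2}$, with $i\ge0$. For each $w$ there are at most $Cw^{-8}$ pairs $(S,z)$.

Fix $(w,S,z)$ and put $u_j=S-\sigma_j$. While $u_j>0$, define for $j\le r\le j+1$

$$\mu_r(dx)=\lambda_j(x)\,dx+\xi((j,r]\times dx),\qquad Z_r=Q_{u_j}(\mu_r).$$

The two definitions of $Z_{j+1}$ agree, because $Q_{u_j}(X_j)=Q_{u_{j+1}}(\lambda_{j+1})$. Between births, $Z_r$ has derivative $-2Q_{u_j}(\mu_r,\lambda_j)$. A birth at $x$ changes it by $2Q_{u_j}(\mu_{r-},\delta_x)+\psi(u_j)$. Hence

$$Z_r=Q_S(\lambda_0)+\sum_{\text{births up to }r}\psi(u_j)+\int_0^r\!\!\int2Q_{u_j}(\mu_{r'-},\delta_x)\,\xi(dr',dx),\tag{4.12}$$

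where $j$ always denotes the current generation.

Let $M$ be the last integral with its integrand set to zero at each time $r$ at which any of the following predictable conditions fails:

$$j<\ell,\qquad u_j\ge w/2,\qquad m_j\le2c,\qquad c\sum_{i\le j}u_i^{-5/2}\le z,\qquad\sup_{r'<r}Z_{r'}\le2z.\tag{4.13}$$

By the Cauchy–Schwarz inequality, the jumps of $M$ are at most $2(2z\psi(w/2))^{1/2}\le Czc^{-1/2}$.

To bound $\langle M\rangle$, write $Q_u(\mu,\delta_x)=2\pi(p_u''*f)(x)$, where $f=p_u''*\mu$ and $2\pi\int f^2=Q_u(\mu)$. The inequality $|p_u''|\le Cu^{-1}p_{2u}$ holds on the line, and therefore on the circle. So $(p_u''*f)^2\le Cu^{-2}p_{2u}*f^2$, and

$$\int Q_u(\mu,\delta_x)^2\lambda_j(x)\,dx\le Cu^{-2}Q_u(\mu)\,\sup_x\,(p_{2u}*\lambda_j)(x).$$

Splitting the Fourier series at any integer $k_0\ge1$ gives

$$2\pi\sup_x\,(p_{2u}*\lambda_j)(x)\le3k_0m_j+k_0^{-3/2}Q_u(\lambda_j)^{1/2}.$$

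Take $u=u_j$ and $k_0=\lceil(z/c^2)^{1/5}\rceil$. Under (4.13) we have $Q_{u_j}(\lambda_j)=Z_j\le2z$, so the right side is at most $C(c+c^{3/5}z^{1/5})$. By Hölder's inequality, the sum of $u_j^{-2}$ over the contributing generations is at most $\ell^{1/5}(z/c)^{4/5}$. Using (4.11) and $\ell\le c^{1/2}$, we conclude that

$$\langle M\rangle_\infty\le Cz^2\ell^{1/5}\big[(c/z)^{1/5}+c^{-1/5}\big]\le Cz^2\big[w^{1/10}+c^{-1/10}\big]\le Cz^2w^{1/(20\beta)}.$$

Now (4.4) gives

$$P\big[\sup_r|M_r|>\varepsilon z/50\big]\le2\exp\big(-\varepsilon^2w^{-1/(20\beta)}/C\big).$$

Sum this over all $(w,S,z)$, noting that $w^{-1/(20\beta)}\ge\ell^{1/(40\beta)}$, and add the probability that (4.5) fails. The total is at most $\exp(-\ell^\kappa)$ when $\ell_0$ is large. We work outside these events.

Let $n<\ell$, and suppose that $u=S-\sigma_n$ lies in $[w/2,3w]$. Write $A=A_n(u)$. Then $\frac1{12}cw^{-5/2}\le A\le2cw^{-6}$, so one of our values of $z$ satisfies $A\le z\le12A$. For this $z$, the first four conditions in (4.13) hold for all $j\le n$. Moreover,

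$$\Big|Q_S(\lambda_0)+\sum_{j\le n}N_j\psi(u_j)-A\Big|\le2c^{-1/8}A+Cc\ell\le(2c^{-1/8}+Cw^{1/2})A\le\tfrac14\varepsilon A.$$

Suppose that $r_0=\inf\{r:Z_r>2z\}$ is at most $n+1$. Then $Z_{r_0}\ge2z$. But the integral in (4.12) equals $M$ up to and including time $r_0$, so $Z_{r_0}\le(1+\frac14\varepsilon)A+\varepsilon z/50<2z$. Thus there is no such time, and (4.12) gives

$$|F_n(u)-A|=|Z_{n+1}-A|\le\tfrac12\varepsilon A.$$

Finally, let $n$ and $u$ be as in the lemma, and choose $w$ with $w\le u\le2w$. Enclose $u$ between two values $u'<u''$ of the form $S-\sigma_n$, with $u''-u'=w^5$. Between them, $|A_n'|\le Cw^{-1}(Q_0(\lambda_0)+A_n)\le Ccw^{-7}$. Hence

$$A_n(u')-A_n(u'')\le Ccw^{-2}\le Cw^{1/2}A_n(u'').$$

Both $F_n$ and $A_n$ are decreasing, and the lemma follows. □

**Proof of Lemma 2.** Apply Lemma 1 with $\ell=\lfloor c^{1/2}\rfloor$. By (d) and the Borel–Cantelli lemma, (4.7) and (4.8) hold almost surely with $\varepsilon=o(1)$.

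Let $v_+=c^{-1/3}$. We have $Q_\sigma(\lambda_0)=2\pi c^2R(\sigma)$, and $R$ is continuous and positive. Therefore $B_n(v)=(1+o(1))(v/v_*(\sigma_n))^{5/2}$ and $D_n(v)=(1+o(1))\Gamma_n(v)$, uniformly for $v\le v_+$ and $\sigma_n\le\Sigma$.

On $[v_+/2,v_+]$ we have $\Gamma_n\ge c^{1/6}/C$. By (4.2) and (4.7), the score increases over this interval by at least $c^{7/6}v_+^{-1/2}/C$. Its derivative is everywhere at least $-Ccv^{-3/2}$, so it can decrease by at most $Ccv_+^{-1/2}$ on $[v_+,\infty]$. Hence $v_n<v_+$.

The statements about $\Gamma_n(v_n)$ now follow from (4.8). The bound on $v_n$ follows from them, since $G_n\ge0$ and $v_-=o(v_*(0))$. □

**Proof of Lemma 3.** Put $\eta=(\rho/(2C_1))^{2/5}$. Choose $L\ge2$, $y>1$ and an integer $J$ such that

$$2^{5/2}C_1e^{-a\eta L/2}\le\tfrac14\rho,\qquad G(a/y)\le G(a)+\tfrac14\rho,\qquad\sum_{i>J}g(ia\eta/2)\le\tfrac14\rho.$$

Let $\ell=\lfloor L/b\rfloor$ and $\varepsilon=\rho/40$. If $b_0$ is small, which forces $c$ to be large, the hypotheses of Lemma 1 hold. We then also have $\ell\ge1/b$, $2aL\le\ell$ and $2b\le\ell^{-1/2}$.

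Suppose that the event of Lemma 1 occurs and that $v_n<2b$ for all $n<\ell$. Then $\sigma_n\le\ell$, and (4.8) gives $D_n(v_n)>1-\frac14\rho$ for all these $n$. The hypothesis on $\lambda_0$ implies

$$B_n(v)\le C_1e^{-\sigma_n}(v/b)^{5/2}.$$

So (4.9), with $C_1^{-2/5}b$ in place of $b$, gives $v_n\ge\eta b$ for all $n<\ell$.

Let $n_0=\lceil L/(2b)\rceil$, which exceeds $J$ for small $b_0$. For $n_0\le n<\ell$ we have $\sigma_n\ge a\eta L/2$, and hence $B_n(v_n)\le\frac14\rho$. If such an $n$ satisfied $v_n\le y\min(v_{n-1},\dots,v_{n-J})$, then

$$D_n(v_n)\le\tfrac14\rho+G(a/y)+\sum_{i>J}g(ia\eta/2)\le1-\tfrac14\rho,$$

which is impossible. By induction on $i$, therefore, $v_n\ge y^i\eta b$ whenever $n_0+iJ\le n<\ell$.

Choose $i$ with $y^i\eta\ge2$. For small $b_0$ we have $n_0+iJ<\ell$, and this contradicts $v_n<2b$. □

**Proof of Lemma 4.** Suppose instead that $P[v_0=\infty]\to0$ along a sequence of such intensities with $c\to\infty$. For $k\ne0$ we have $|\tilde\lambda_0(k)|^2\le C_2c$. We may therefore assume that $c^{-1/2}\tilde\lambda_0(k)$ converges for each $k\ge1$.

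Put $Y_k=c^{-1/2}\tilde X_0(k)$ for $k\ge1$, so that $E|Y_k|^2\le C_2+2$. The covariances $\tilde\lambda_0(k-l)/c$ tend to $1_{\{k=l\}}$, and the pseudo-covariances $\tilde\lambda_0(k+l)/c$ tend to zero. By the central limit theorem for Poisson integrals, the finite-dimensional distributions of $\{Y_k\}$ converge to those of independent nondegenerate complex normal variables $\{\zeta_k\}$.

We have $\Phi_0(v)=(c/N_0)\sum_{k\ge1}\omega_k(v)|Y_k|^2$, where

$$\omega_k(v)=\frac{2k^2(e^{-vk^2/2}-e^{-vk^2})}{\theta(v/2)},\qquad\sum_{k\ge1}\omega_k(v)\le1,\qquad0\le\omega_k(v)\le k^2e^{-v(k^2-1)/2}.$$

Let $\Psi(v)=\sum_{k\ge1}\omega_k(v)|\zeta_k|^2$. For every $b>0$, the series $\sum_k\sup_{v\ge b}\omega_k(v)$ converges. Hence $\sup_I\Phi_0$ converges in distribution to $\sup_I\Psi$, for every interval $I\subset[b,\infty)$.

For small $v$, use (4.7) with $n=0$, $\varepsilon=\frac1{40}$ and a fixed large $\ell$. Since $D_0(v)\le C_2v^{5/2}$ and $1.05\,(1-2^{-3/2})<\frac34$,

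$$P\Big[\sup_{v_-\le v\le\ell^{-1/2}}\Phi_0(v)>\tfrac34\Big]\le\exp(-\ell^\kappa).\tag{4.14}$$

Passing to the limit on compact subintervals gives the same bound for $\Psi$ on $(0,\ell^{-1/2}]$.

Fix one $\ell$ for which this bound is at most $\frac14$. By Markov's inequality, we can choose $k_0$ so that the tail $\sum_{k>k_0}\omega_k(v)|\zeta_k|^2$ is at most $\frac34$ for all $v\ge\ell^{-1/2}$, with probability at least $\frac34$. The tail never exceeds $\Psi$. So it is at most $\frac34$ for all $v>0$ with probability at least $\frac12$. Independently of this, $\max_{k\le k_0}|\zeta_k|^2\le\frac18$ with positive probability. Thus

$$\delta:=P\Big[\sup_{v>0}\Psi(v)\le\tfrac78\Big]>0.$$

Combining this with (4.14), we find that for every large $\ell$,

$$\liminf P\Big[\sup_{v\ge v_-}\Phi_0(v)<1\Big]\ge\delta-\exp(-\ell^\kappa).$$

On this event the score is strictly decreasing, by (4.2), and so $v_0=\infty$. This contradiction proves Lemma 4. □
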